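\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ow}{\overline{\omega}}
\newcommand{\os}{\overline{\sigma}}

\title{Levenshtein's Sequence Reconstruction Problem and the Word Length Needed for the Optimal Non-Binary List Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reading a DNA-based memory produces many noisy copies of one stored word, and Levenshtein's sequence reconstruction problem asks how well these copies determine the word. Suppose that the word belongs to a $q$-ary $e$-error-correcting code of length $n$ and that each copy has at most $e+\ell$ substitution errors, where $q\ge3$ and $\ell\ge2$. Junnila, Laihonen and Lehtil\"a proved that at most $\ell(q-1)+1$ candidates remain if the distinct copies outnumber a Hamming ball of radius $\ell-1$. Their theorem requires $n$ to be exponential in $(e+1)\ell q$. We prove the same bound for $n\ge A\ell(q+\min\{e,\ell/\ln\ell\})$, where $A$ is a large absolute constant. In particular, the required length is bounded independently of $e$. With matching constructions, we show that the least length from which the bound holds for all $e$ is $\Theta(\ell q+\ell^2/\ln\ell)$.
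\end{abstract}

\section{Introduction}

In \emph{Levenshtein's sequence reconstruction problem} \cite{Lev}, a word of a code $C$ is sent over $N$ noisy channels. The receiver sees a set $Y$ of $N$ distinct output words and forms the list $T(Y)$ of all codewords that could have produced them. As an example, let $C$ consist of all ternary words of length $3$, and allow at most two substitutions in each channel. If $Y$ consists of the nine words ending in $0$, then these nine words are also the candidates. A tenth output word $001$ shortens the list to $\{000,100,200,010,020\}$. The model describes information retrieval from associative memories \cite{YB} and from polymer-based memories \cite{JLL25}. In the latter the alphabet is non-binary and the stored words are short, so it matters how long the words must be before a bound on the list size applies.

We first fix the notation. We write $[1,n]=\{1,\dots,n\}$, and $\Z_q^n$ is the set of $q$-ary words of length $n$. A word $\bx$ has \emph{support} $\supp(\bx)=\{i\mid x_i\ne0\}$ and \emph{weight} $w(\bx)=|\supp(\bx)|$, and the \emph{Hamming distance} is $d(\bx,\by)=w(\bx-\by)$. The ball $B_r(\bx)$ of radius $r$ has $V_q(n,r)=\sum_{i=0}^r\binom ni(q-1)^i$ words. A code $C\subseteq\Z_q^n$ is \emph{$e$-error-correcting} if distinct codewords are at distance at least $2e+1$. Each channel makes at most $t=e+\ell$ substitutions, so that
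$$T(Y)=C\cap\bigcap_{\by\in Y}B_t(\by).$$
By $\LL$ we denote the maximum of $|T(Y)|$ over all $e$-error-correcting codes in $\Z_q^n$ and all sets $Y$ of $N$ words. Our starting point is the following result of Junnila, Laihonen and Lehtil\"a.

\begin{theorem}[Theorems 6, 10 and 11 of \cite{JLL25}]\label{known}
Let $q\ge3$, $\ell\ge1$ and $b=(\ell(q-1)+1)(2e+2)$.
\begin{itemize}
\item[(i)] If $N\le V_q(n,\ell-1)$, then $\LL\ge\lfloor n/(e+1)\rfloor$.
\item[(ii)] If $N\ge V_q(n,\ell-1)+1$ and $n\ge\ell-2+(\ell-1)^22^b(q-1)^{b-1}$, then $\LL\le\ell(q-1)+1$.
\item[(iii)] If $N=V_q(n,\ell-1)+1$ and $n\ge e(q-1)\ell+t$, then $\LL\ge\ell(q-1)+1$.
\end{itemize}
\end{theorem}

Thus the number of channels and the list size in (ii) are optimal, but for $\ell\ge2$ the length is exponential in each of $e$, $\ell$ and $q$. For $q=2$ and $N>V_2(n,\ell-1)$, the same authors proved that $\LL\le2^\ell$ for all $n\ge\ell$, and that $\LL\le\ell+1$ once $n$ exceeds a polynomial in $e$ and $\ell$ \cite{JLL21}. Shorter binary lists are treated in \cite{YB,JLL24}. More recent work gives a formula for the intersection of given $q$-ary balls and its maximum for three balls and large $n$ \cite{JLLP}, as well as the growth rate for three binary balls of linear radius \cite{VWV}. To our knowledge, the length condition in (ii) has not been improved.

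In this paper, we show for $q\ge3$ and $\ell\ge2$ that this condition can be replaced by
\begin{equation}\label{length}
n\ge A\,\ell\left(q+\min\left\{e,\frac{\ell}{\ln\ell}\right\}\right),
\end{equation}
where $A$ is an absolute constant (Theorem~\ref{main}). Let $n_0(q,\ell)$ be the least positive integer such that $N\ge V_q(n,\ell-1)+1$ implies $\LL\le\ell(q-1)+1$ for all $n\ge n_0(q,\ell)$ and \emph{all} $e\ge0$. Theorem~\ref{known} does not show that this number exists, and its binary counterpart does not exist for $\ell=2$ (Remark~\ref{binary}). We prove in Theorem~\ref{threshold} that
$$n_0(q,\ell)=\Theta\left(\ell q+\frac{\ell^2}{\ln\ell}\right)\qquad(q\ge3,\ \ell\ge2).$$
Our constant $A$ is very large, so we also give the explicit sufficient condition $n\ge3000\,\ell q^2t^3$ (Theorem~\ref{explicit}). For $q=4$, $\ell=2$ and $e=1$, it lowers the required length from about $2\cdot10^{21}$ to about $2.6\cdot10^6$.

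From \cite{JLL21,JLL25} we take the ideas of splitting an output word along a small set of coordinates and of looking for a word within distance $e+1$ of the listed codewords. We combine them with averaging over pairs of codewords, as in the Plotkin and Johnson bounds, and with Chernoff-type estimates.

The paper is organized as follows. Section~\ref{SecFour} reduces the problem to one type of codeword set and proves the explicit bound. Section~\ref{SecCount} contains the counting lemmas, and Section~\ref{SecMain} proves that \eqref{length} suffices. Section~\ref{SecOpt} gives the matching constructions and shows that, with $N>V_q(n,\ell-1)$, the bound $\LL\le q^\ell$ holds at every length. Section~\ref{SecConc} concludes.

\section{Four codewords and an explicit polynomial bound}\label{SecFour}

From now on $q\ge3$ and $\ell\ge2$, unless stated otherwise. We write
$$h=\ell(q-1)+2,\qquad V=V_q(n,\ell-1),\qquad W_f=\binom nf(q-1)^f,\qquad W=W_{\ell-1}.$$
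Notice that $h\ge2\ell+2$ and $W\le V$. For a set $S$ of codewords, let $I(S)=\bigcap_{\bc\in S}B_t(\bc)$.

For a pair of words $P=\{\bc,\bc'\}$, a coordinate $i$ and a symbol $a$, define
$$\omega_i(a,P)=\begin{cases}0&\text{if }a\in\{c_i,c_i'\},\\ 1&\text{if }a,c_i,c_i'\text{ are distinct},\\ 2&\text{if }c_i=c_i'\ne a.\end{cases}$$
Then $\sum_i\omega_i(y_i,P)=d(\by,\bc)+d(\by,\bc')-d(\bc,\bc')$ for every word $\by$. For a pair of codewords, put $\sigma_P=d(\bc,\bc')-(2e+1)\ge0$. Every $\by\in I(S)$ satisfies
\begin{equation}\label{pair}
\sigma_P+\sum_{i=1}^n\omega_i(y_i,P)\le2\ell-1\qquad\text{for all pairs $P$ in $S$}.
\end{equation}
We will use two consequences repeatedly; the second is the first with radius $e+1$ in place of $t$.
\begin{itemize}
\item[(P1)] If $\by$ satisfies \eqref{pair}, then there are at most $\ell-1$ coordinates in which two given words of $S$ agree with each other and differ from $\by$.
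\item[(P2)] If two codewords in $B_{e+1}(\bz)$ agree in coordinate $i$, then their common symbol is $z_i$.
\end{itemize}

We call a set of codewords \emph{scattered} if it contains four words that do not lie in a common ball of radius $e+1$. The first lemma handles all other sets, at every length. It also gives a short proof of \cite[Lemma 9]{JLL25}.

\begin{lemma}\label{dichotomy}
If a set $S$ of $h$ codewords is not scattered, then $I(S)$ is contained in a ball of radius $\ell-1$.
\end{lemma}
\begin{proof}
Translate so that $0$ is a most frequent symbol of $S$ in each coordinate. Suppose that a nonzero symbol occurs twice in some coordinate. Then so does $0$, and by (P2) the four words involved lie in no ball of radius $e+1$, a contradiction. Hence at most $q-1$ words of $S$ are nonzero in each coordinate. On any $\ell$ coordinates, at least $h-\ell(q-1)=2$ words of $S$ therefore vanish. By (P1), we have $I(S)\subseteq B_{\ell-1}(\zero)$.
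\end{proof}

If $S\subseteq T(Y)$, then $Y\subseteq I(S)$. Lemma~\ref{dichotomy} therefore gives the following reduction.
\begin{itemize}
\item[(R)] Suppose that $|I(S)|<V$ for every scattered set $S$ of $h$ codewords. Then $|T(Y)|\le\ell(q-1)+1$ whenever $|Y|\ge V$ and $Y$ is not a ball of radius $\ell-1$.
\end{itemize}
A polynomial bound on the length already follows by looking only at the four codewords.

\begin{theorem}\label{explicit}
Let $q\ge3$, $\ell\ge2$, $n\ge3000\,\ell q^2t^3$ and $N\ge V_q(n,\ell-1)+1$. Then $\LL\le\ell(q-1)+1$.
\end{theorem}
\begin{proof}
Let $S_0$ consist of four codewords lying in no ball of radius $e+1$. By (R), it suffices to show that $|I(S_0)|<W$, and we may assume that $I(S_0)\neq\emptyset$. Let $D$ be the set of coordinates in which the four words are not all equal. In each of these, a fixed word of $I(S_0)$ differs from one of the four, so $|D|\le4t$. Translate so that the four words vanish outside $D$.

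Write $\by\in I(S_0)$ as $\bz+\bu$, with $\bz$ supported in $D$ and $\bu$ outside $D$, and let $w(\bu)=\ell-1-s$. Then $S_0\subseteq B_{e+1+s}(\bz)$, so $s\ge1$. Let $\Omega_i(a)$ be the sum of $\omega_i(a,P)$ over the six pairs in $S_0$. By \eqref{pair}, we have $\sum_{i\in D}\Omega_i(z_i)\le6(2s+1)$. The values $\Omega_i(a)$ smaller than $6$ are determined by the multiplicities of the symbols of $S_0$ in coordinate $i$:
$$\begin{array}{l|cccc}
\text{multiplicities}&3,1&2,2&2,1,1&1,1,1,1\\ \hline
\text{values smaller than }6&0&2,2&1,4,4&3,3,3,3
\end{array}$$
Put $M=11qt\ge66$ and $x=M^{-1/6}<1/2$. In all four cases, $\sum_ax^{\Omega_i(a)}\le1+qx^6=1+1/(11t)$. For a given $s$, the number of possible words $\bz$ is thus at most
$$x^{-6(2s+1)}\prod_{i\in D}\sum_ax^{\Omega_i(a)}\le\exp(4/11)M^{2s+1}\le1.44M^{2s+1}.$$
The number of words $\bu$ is at most $W_{\ell-1-s}\le\lambda^sW$, where
$$\lambda=\frac{\ell-1}{(q-1)(n-\ell+2)}\le\frac1{2000q^3t^3}\le\frac1{1.5M^3}.$$
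Hence $|I(S_0)|\le1.44MW\sum_{s\ge1}(1.5M)^{-s}<W$.
\end{proof}

\section{Counting words by heavy and light coordinates}\label{SecCount}

To remove the dependence on $e$, we use all $h$ codewords. We will also apply the estimates to punctured codewords, so we work in a slightly more general setting. In this section, $S$ is any family of $h$ words, with repetitions allowed, and the numbers $\sigma_P\ge0$ are arbitrary. Let $J$ be the set of words satisfying \eqref{pair}.

We assume that $n\ge A_0\ell q$, where the integer $A_0\ge2^{12}$ is a sufficiently large absolute constant. Put
$$\rho=n/\ell,\qquad\Lambda=(q-1)\rho.$$
Then $\Lambda\ge2A_0q^2/3$ and $\rho\ge\sqrt\Lambda$. Since $W_{f+1}/W_f=(q-1)(n-f)/(f+1)$, we have
\begin{equation}\label{spheres}
W_{\ell-1-s}\le(2/\Lambda)^sW\quad(s\ge0),\qquad W_{\ell-1-s}\le\Lambda^{-s}W\quad(s<0).
\end{equation}

Translate so that $0$ is a most frequent symbol of $S$ in each coordinate. Let $m_i$ be the number of words of $S$ that are nonzero in coordinate $i$, and let $\alpha_i=\max\{m_i-1,0\}/h$. The coordinate is \emph{heavy} if $\alpha_i>2^{-7}$ and \emph{light} otherwise. We denote the sets of heavy and light coordinates by $H$ and $L$.

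A bar denotes the average over all $\binom h2$ pairs. If $k_{i,a}$ words have the symbol $a$ in coordinate $i$, and a proportion $\delta_i$ of the pairs differ there, then $\ow_i(a)=2(1-k_{i,a}/h)-\delta_i$. Moreover, a pair with two nonzero symbols has $\omega_i(0,P)\ge1$. For $a\ne0$ we have $k_{i,0}-k_{i,a}\ge\max\{0,h-2m_i\}$, and so
\begin{equation}\label{averages}
\ow_i(a)\ge\ow_i(0)\ge\frac{m_i(m_i-1)}{h(h-1)}\ge\alpha_i^2,\qquad \ow_i(a)\ge\ow_i(0)+2-\frac4h-4\alpha_i.
\end{equation}
Define
$$R=\os+\sum_{i\in L}\ow_i(0),\qquad\mu=\frac1\rho\sum_{i\in L}\alpha_i.$$
By \eqref{averages} and the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\sum_{i\in L}\alpha_i^2\le R,\qquad\mu\le\ell\sqrt{R/n}.
\end{equation}

Every word is uniquely a sum $\bz+\bu$ of a \emph{heavy part} $\bz$, supported in $H$, and a \emph{light part} $\bu$, supported in $L$. For a light part $\bu$, let
$$s(\bu)=\ell-1-w(\bu),\qquad\xi(\bu)=\sum_{i\in\supp(\bu)}\alpha_i,$$
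and let $Z(\bu)$ be the number of heavy parts $\bz$ with $\bz+\bu\in J$. Finally, put $K=3^{2^{14}}$. We begin by bounding $Z(\bu)$ for a single light part.

\begin{lemma}\label{single}
Suppose that $Z(\bu)>0$, and let $\beta=2s(\bu)+5+4\xi(\bu)-R$. Then
$$w(\bu)\le2\ell,\qquad\beta\ge0,\qquad|H|\le2^{14}\beta,\qquad Z(\bu)\le(Kq)^\beta.$$
\end{lemma}
\begin{proof}
Let $f=w(\bu)$. By \eqref{averages},
$$\os+\sum_{i\in L}\ow_i(u_i)\ge R+2f-4f/h-4\xi(\bu).$$
The left side is at most $2\ell-1$ by \eqref{pair}. The right side is at least $f$, because $h\ge6$ and $\xi(\bu)\le2^{-7}f$. Hence $f\le2\ell$ and $4f/h\le4$. The left side is therefore at least $2\ell-1-\beta$. For any $\bz+\bu\in J$, averaging \eqref{pair} now gives
$$2^{-14}|H|\le\sum_{i\in H}\ow_i(z_i)\le\beta.$$

Next, fix a pair $P=\{\bc,\bc'\}$ for which $\sigma_P+\sum_{i\in L}\omega_i(u_i,P)$ is at least its average. Whenever $\bz+\bu\in J$, we have $\sum_{i\in H}\omega_i(z_i,P)\le\beta$. In each heavy coordinate, $z_i$ equals $c_i$, equals $c_i'$ or is a different symbol, and the last case occurs at most $\beta$ times. Thus $Z(\bu)\le3^{|H|}q^\beta\le(Kq)^\beta$.
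\end{proof}

The next lemma sums this bound over the light parts. The factor $\Lambda^{28\xi(\bu)}$ will let us discard the parts with large $\xi(\bu)$.

\begin{lemma}\label{moment}
Let $E=5+64\mu-R/4$. For every integer $s\le\ell-1$,
$$\sum_{\bu:\,s(\bu)=s}Z(\bu)\Lambda^{28\xi(\bu)}\le2^{-|s|}\Lambda^EW.$$
\end{lemma}
\begin{proof}
Let $f=\ell-1-s$. By Lemma~\ref{single}, we may assume that $f\le2\ell$. Put $M=\sqrt\Lambda/2$ if $s\ge0$ and $M=\Lambda$ if $s<0$. For large $A_0$, we have $\max\{Kq,\Lambda^{1/3}\}\le M\le\Lambda$. By \eqref{spheres}, we also have $W_fM^{2s}\le2^{-|s|}W$. Lemma~\ref{single} gives $Z(\bu)\le M^\beta$, and hence
\begin{equation}\label{pointwise}
W_fZ(\bu)\le2^{-|s|}\Lambda^{5+4\xi(\bu)-R/3}\,W.
\end{equation}

Let $x_i=\Lambda^{32\alpha_i}\le\Lambda^{1/4}$ for $i\in L$, and let $x_i=1$ for $i\in H$. By Maclaurin's inequality, the average of $\prod_{i\in F}x_i$ over the $f$-subsets $F$ of $[1,n]$ is at most $(\frac1n\sum_ix_i)^f$. Therefore,
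$$\frac1{W_f}\sum_{\bu:\,s(\bu)=s}\Lambda^{32\xi(\bu)}\le\exp\Big(\frac2\rho\sum_{i\in L}(x_i-1)\Big).$$
Using $\exp(x)-1\le x+x^2\exp(x)$ for $x\ge0$, together with \eqref{CS}, we obtain
$$\frac2\rho\sum_{i\in L}(x_i-1)\le64\mu\ln\Lambda+\frac{2^{11}R\,\Lambda^{1/4}\ln^2\Lambda}{\rho}\le\Big(64\mu+\frac R{12}\Big)\ln\Lambda.$$
The last step holds for large $A_0$, since $\rho\ge\sqrt\Lambda$. Combining this with \eqref{pointwise} proves the claim.
\end{proof}

Let $J_0$ be the set of words of $J$ whose light part satisfies $s(\bu)=0$ and $\xi(\bu)\le1/4$. We now show that few words lie outside $J_0$ when $E$ is small.

\begin{lemma}\label{core}
If $E\le6$, then $|J\setminus J_0|\le W/100$, and distinct words of $J_0$ have distinct light parts. In particular, if $n\ge A_0\ell(q+\ell)$, then $E\le6$ and $|J|\le2W$.
\end{lemma}
\begin{proof}
By Lemma~\ref{moment}, the light parts with $\xi(\bu)>1/4$ account for at most $3\Lambda^{E-7}W\le W/200$ words of $J$.

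Let $\xi(\bu)\le1/4$ and $s=s(\bu)$. On any $j$ coordinates of $\supp(\bu)$, all but at most $j+h/4$ words of $S$ vanish. Since $3h/4-\ell\ge2$, (P1) gives $Z(\bu)=0$ if $s<0$.

Assume that $s\ge0$. At least $3h/4-(\ell-1)$ words of $S$ vanish on $\supp(\bu)$. This number exceeds $q$, because
$$h-(\ell-1)-q=(\ell-1)(q-2)+1\ge h/3.$$
For each $i\in H$ we can therefore fix a pair $P_i$ of these words with a common symbol $b_i$ in coordinate $i$. If $\bz+\bu\in J$, then \eqref{pair} gives
$$\sum_{j\in H}\omega_j(z_j,P_i)\le2s+1\qquad\text{for all }i\in H.$$
Exactly one heavy part has $z_i=b_i$ for all $i\in H$. If $z_i\ne b_i$ for some $i$, then the term $j=i$ equals $2$. In that case $s\ge1$, and at most $2s$ terms of the sum are nonzero. Consequently, $Z(\bu)\le1$ for $s=0$, which proves the claim on $J_0$.

For $s\ge1$ and $Z(\bu)>0$, Lemma~\ref{single} gives $|H|\le2^{14}(2s+6)\le2^{17}s$. Choosing $i$ and then counting as in that lemma, we get
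$$Z(\bu)\le1+|H|\,3^{|H|}q^{2s}\le9^{|H|}q^{2s}\le(K^{16}q^2)^s.$$
By \eqref{spheres}, these light parts account for at most $W\sum_{s\ge1}(2K^{16}q^2/\Lambda)^s\le W/200$ words when $A_0$ is large.

Finally, if $n\ge2^{12}\ell^2$, then $64\mu\le\sqrt R\le1+R/4$ by \eqref{CS}. Thus $E\le6$ and $|J|\le W+W/100$.
\end{proof}

When $S$ is a set of codewords and $\sigma_P$ is as in Section~\ref{SecFour}, we have $I(S)\subseteq J$ and $\sum_i\delta_i=\os+2e+1$. Since $2\alpha_i\le2m_i/h=\ow_i(0)+\delta_i$ and $\delta_i\le\min\{1,2/h+2\alpha_i\}$, it follows in this case that
\begin{equation}\label{code}
2\rho\mu\le R+2e+1,\qquad 2e+1\le|H|+2n/h+2\rho\mu.
\end{equation}

\section{The optimal list size for short words}\label{SecMain}

We first prove the result without the logarithm in \eqref{length}.

\begin{lemma}\label{first}
There is an absolute constant $A_1\ge A_0$ such that, if $n\ge A_1\ell(q+\min\{e,\ell\})$, then $|I(S)|\le0.9W$ for every scattered set $S$ of $h$ codewords.
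\end{lemma}
\begin{proof}
We have $E\le6$. For $e\ge\ell$ this is part of Lemma~\ref{core}. For $e<\ell$ it follows from \eqref{code} and $\rho\ge128(e+1)$. By Lemma~\ref{core}, it is now enough to show that the words of $I(S)\cap J_0$ have at most $8W/9$ different light parts.

We may assume that $J_0\ne\emptyset$. Then Lemma~\ref{single} gives $R\le6$ and $|H|\le6\cdot2^{14}$. Hence $\mu\le\sqrt{6/A_1}$ if $e\ge\ell$, by \eqref{CS}, and $\mu\le2/A_1$ if $e<\ell$, by \eqref{code}. For large $A_1$, the second inequality of \eqref{code} yields
$$e+1\le n/h+\rho/1000\le\rho.$$

Let $S_0\subseteq S$ consist of four words lying in no ball of radius $e+1$, and put $D_\bc=\supp(\bc)\cap L$ for $\bc\in S_0$. Let $\bz+\bu\in I(S)\cap J_0$ and $F=\supp(\bu)$. In each of two cases, we show that $F$ has a property shared by a proportion at most $8/9$ of the $(\ell-1)$-subsets of $[1,n]$.

\emph{Case 1: $|D_\bc|\ge e+1+\rho/1000$ for some $\bc\in S_0$.} We have
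$$t\ge d(\bz+\bu,\bc)\ge|D_\bc|+\ell-1-2|F\cap D_\bc|,$$
so $|F\cap D_\bc|\ge(|D_\bc|-e-1)/2$. A random $(\ell-1)$-subset meets $D_\bc$ in at most $|D_\bc|/\rho$ coordinates on average. By Markov's inequality, the proportion is at most
$$\frac2\rho\cdot\frac{|D_\bc|}{|D_\bc|-e-1}\le\frac{2002}\rho\le\frac89.$$

\emph{Case 2: there is no such $\bc$.} Then $D=\bigcup_{\bc\in S_0}D_\bc$ satisfies
$$|D|\le\frac{4n}h+0.008\rho\le\frac{2.012\,n}{\ell+1}\le\frac{2.05(n-\ell)}{\ell+1}.$$
The set $F$ meets $D$. Indeed, otherwise $d(\bz,\bc)=d(\bz+\bu,\bc)-(\ell-1)\le e+1$ for all $\bc\in S_0$. The proportion of $(\ell-1)$-subsets that avoid $D$ is at least
$$\Big(1-\frac{2.05}{\ell+1}\Big)^{\ell-1}=\Big(1+\frac{2.05}{\ell-1.05}\Big)^{-(\ell-1)}\ge\exp\Big(-\frac{2.05}{0.95}\Big)>\frac19.$$
This completes the proof.
\end{proof}

When $n$ is much smaller than $\ell^2$, a random set of $\ell$ coordinates may meet the supports of most codewords. The following lemma shows that many supports are still avoided, with overwhelming probability.

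\begin{lemma}\label{random}
Let $\ell\ge2^{10}$, $n\ge4\ell$, $0\le f\le2\ell$ and $\kappa=\ell^{-1/10}$. Let $D_1,\dots,D_g\subseteq[1,n]$ have size at most $n\ln\ell/(200\ell)$ each, and let each coordinate belong to at most $\kappa^2g$ of them. Then a uniformly random $f$-subset of $[1,n]$ is disjoint from at least $\kappa g$ of these sets, except with probability at most $\exp(-\ln\ell/(100\kappa))$.
\end{lemma}
\begin{proof}
Draw the $f$ coordinates one at a time, and let $U_j$ be the number of sets that avoid the first $j$ of them. Put $X_j=1-U_j/U_{j-1}$ if $U_{j-1}\ge\kappa g$, and $X_j=0$ otherwise. Then $0\le X_j\le\kappa\le1/2$.

Given the earlier draws, each surviving set contains the $j$th coordinate with probability at most $\ln\ell/(100\ell)$. The conditional mean of $X_j$ has the same bound. Since $\exp(x)\le1+2x$ on $[0,1]$, successive conditioning gives
$$\mathbb E\exp\Big(\frac1\kappa\sum_{j=1}^fX_j\Big)\le\Big(1+\frac{\ln\ell}{50\ell\kappa}\Big)^f\le\exp\Big(\frac{\ln\ell}{25\kappa}\Big).$$
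If $U_f<\kappa g$, then $\exp(-2\sum_jX_j)\le\prod_j(1-X_j)<\kappa$, and so $\sum_jX_j>(\ln\ell)/20$. Markov's inequality now gives the claim.
\end{proof}

We can now treat the remaining lengths. The proof applies Lemma~\ref{core} a second time, to punctured codewords and with a smaller value of $\ell$.

\begin{lemma}\label{second}
There is an absolute constant $A\ge2A_1$ such that, if
$$A\ell(q+\ell/\ln\ell)\le n<A_1\ell(q+\ell),$$
then $|I(S)|<V$ for every scattered set $S$ of $h$ codewords.
\end{lemma}
\begin{proof}
The assumptions imply that $q<\ell$, $n<2A_1\ell^2$ and $\ln\ell>A/(2A_1)$. All asymptotic notation below refers to $A\to\infty$ and is uniform in the other parameters. Thus
$$\ell\to\infty,\qquad q+\sqrt\ell=o(\rho),\qquad\ell^2/n=o(\ln\ell),\qquad\Lambda\le\ell^3.$$
Put $\kappa=\ell^{-1/10}$, and call a set \emph{negligible} if it has $o(W/\ell)$ words. Suppose to the contrary that $|I(S)|\ge V$.

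\emph{Step 1: bounds on the weights.} By \eqref{CS}, we have $64\mu\le R/8+2^{13}\ell^2/n$, so $E\le o(\ln\ell)-R/8$. On the other hand, Lemma~\ref{moment} gives $W\le|J|\le3\Lambda^EW$, so $E\ge-1$. It follows that
$$E\le\ln\ell,\qquad R=o(\ln\ell),\qquad\mu\le\ell\sqrt{R/n}=o(\ln\ell).$$
By Lemma~\ref{moment} again, the words of $J$ with $|s(\bu)|>\ln^3\ell$ or $\xi(\bu)>\ln\ell$ form a negligible set. Some word of $I(S)$ lies outside this set, and applying Lemma~\ref{single} to it gives $|H|=O(\ln^3\ell)$. Hence
$$I^*=\{\by\in I(S)\mid w(\by)\le\ell+\ln^4\ell\}$$
contains all of $I(S)$ except a negligible set. By \eqref{code}, we have $e=o(\rho\ln\ell)$. Also $\ell=o(\rho\ln\ell)$ and $I^*\ne\emptyset$, so
\begin{equation}\label{weights}
w(\bc)\le t+2\ell=o(\rho\ln\ell)\qquad\text{for all }\bc\in S.
\end{equation}

By \eqref{spheres}, a ball of radius at most $\ell+3\ln^4\ell$ has at most $W\exp(O(\ln^5\ell))$ words. This gives the following consequence of Lemma~\ref{random}.
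\begin{itemize}
\item[($*$)] Let $w(\bx)\le2\ln^4\ell$, and let $D_1,\dots,D_g$ be as in Lemma~\ref{random}. For all $\by\in I^*$ outside a negligible set, $\supp(\by-\bx)$ is disjoint from at least $\kappa g$ of the sets $D_j$.
\end{itemize}

\emph{Step 2: many codewords lie in one ball of radius $e+1$.} Let $G=\{i\mid m_i>\kappa^2h\}$. Every $i\in G$ has $\alpha_i\ge\kappa^2/2$, so \eqref{CS} gives $|G|\le|H|+4R\ell^{2/5}\le\sqrt\ell$. Write $\by\in I^*$ as $\bv+\bu'$, with $\bv$ supported in $G$ and $\bu'$ outside $G$. Let $w(\bu')=\ell-1-s$, and let $S(\bu')$ be the set of words of $S$ that vanish on $\supp(\bu')$.

By \eqref{weights}, we may apply ($*$) to $\bx=\zero$ and the sets $\supp(\bc)\setminus G$, $\bc\in S$. After discarding a negligible set of words $\by$, we have $|S(\bu')|\ge\kappa h$, and then $s\ge0$ by (P1). We claim that only $o(W)$ of the remaining words have $s\ge1$.

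Those with $s>\sqrt\ell$ have weight at most $\ell-2$, and there are $o(W)$ of them by \eqref{spheres}. Next, fix $\bu'$ with $1\le s\le\sqrt\ell$. Since $\kappa h\ge(q-1)\ell^{9/10}$, we can choose $(s+1)(q-1)+2$ words of $S(\bu')$. Restrict them to $G$ and append zeros up to the length
$$n'=A_0(s+1)\big(q+\lfloor\sqrt\ell\rfloor+1\big).$$
The coordinates of $\supp(\bu')$ contribute $2(\ell-1-s)$ to \eqref{pair} for each pair of the chosen words. Hence every possible $\bv$, restricted and padded in the same way, satisfies \eqref{pair} for the new family, with $s+1$ in place of $\ell$ and with all $\sigma_P=0$. By the last statement of Lemma~\ref{core}, the number of these words $\bv$ is at most
$$2\binom{n'}s(q-1)^s\le2\big(6A_0(q+2\sqrt\ell)(q-1)\big)^s.$$
Summing over $\bu'$ with the help of \eqref{spheres}, we get at most
$$2W\sum_{s\ge1}\Big(\frac{12A_0(q+2\sqrt\ell)}\rho\Big)^s=o(W)$$
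words, as claimed.

Since $|I(S)|\ge W$, some remaining word $\bv+\bu'$ has $s=0$. Fix such a word and put $S_1=S(\bu')$. Then
$$w(\bv)\le1+\ln^4\ell,\qquad|S_1|\ge\kappa h,\qquad S_1\subseteq B_{e+1}(\bv).$$

\emph{Step 3: comparison with $B_{\ell-1}(\bv)$.} The sets $\supp(\bc-\bv)$, $\bc\in S_1$, have size at most $e+1=o(\rho\ln\ell)$. By (P2), each coordinate belongs to at most $q-1\le\kappa^2|S_1|$ of them. Apply ($*$) with $\bx=\bv$. For all $\by\in I^*$ outside a negligible set, at least $\kappa|S_1|\ge2$ codewords agree with $\bv$ on $\supp(\by-\bv)$, and then $d(\by,\bv)\le\ell-1$ by (P1). Thus $I(S)\setminus B_{\ell-1}(\bv)$ is negligible.

As $S$ is scattered, some $\bc\in S$ has $d(\bc,\bv)\ge e+2$. By \eqref{weights}, we also have $d(\bc,\bv)=o(\rho\ln\ell)$. If $d(\by,\bv)=\ell-1$ and $\supp(\by-\bv)$ avoids $\supp(\bc-\bv)$, then $d(\by,\bc)>t$. The number of such words $\by$ is at least
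$$W\Big(1-\frac{d(\bc,\bv)}{n-\ell}\Big)^{\ell-1}=W\exp(-o(\ln\ell))\ge W/\ell.$$
Therefore $|I(S)|\le V-W/\ell+o(W/\ell)<V$ for large $A$, a contradiction.
\end{proof}

Together, the two ranges of $n$ give our main result.

\begin{theorem}\label{main}
There is an absolute constant $A$ with the following property. Let $q\ge3$, $\ell\ge2$, $e\ge0$ and
$$n\ge A\ell\big(q+\min\{e,\ell/\ln\ell\}\big),$$
and let $C\subseteq\Z_q^n$ be an $e$-error-correcting code. If $|Y|\ge V_q(n,\ell-1)$ and $Y$ is not a ball of radius $\ell-1$, then $|T(Y)|\le\ell(q-1)+1$. In particular, $\LL\le\ell(q-1)+1$ for $N\ge V_q(n,\ell-1)+1$.
\end{theorem}
\begin{proof}
Take $A$ from Lemma~\ref{second}. If Lemma~\ref{first} does not apply, then $n<A_1\ell(q+\min\{e,\ell\})$. This forces $e>\ell/\ln\ell$, and so Lemma~\ref{second} applies. In both cases $|I(S)|<V$ for every scattered set $S$ of $h$ codewords, and the claim follows from (R).
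\end{proof}

By Theorem~\ref{known}(iii), we have $\LL=\ell(q-1)+1$ if, in addition, $N=V+1$ and $n\ge e(q-1)\ell+t$.

\section{A tight bound for the required length}\label{SecOpt}

We now show that both $\ell q$ and $\ell^2/\ln\ell$ are needed in a condition that covers all $e$.

\begin{lemma}\label{constructions}
Let $q\ge3$ and $\ell\ge2$. In each of the following cases, there are $e\ge0$, an $e$-error-correcting code $C\subseteq\Z_q^n$ and a set $Y$ such that $|Y|>V$ and $|T(Y)|>\ell(q-1)+1$:
\begin{itemize}
\item[(i)] $q\ge\ell$ and $n=(\ell-1)q$;
\item[(ii)] $\ell$ is sufficiently large, $\ell/\ln\ell\le q\le\ell$ and $n=\lfloor\ell q/16\rfloor$;
\item[(iii)] $\ell$ is sufficiently large, $q\le\ell$, and $n$ is a suitable integer with $n\ge\ell^2/(1600\lceil\ln\ell\rceil)$.
\end{itemize}
\end{lemma}
\begin{proof}
In each case we will have $T(Y)=C$ and $|C|\ge\ell q>\ell(q-1)+1$. In (ii) and (iii), $n/\ell$ is large, so $V\le2W$.

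(i) Let $e=0$, and let $C$ consist of the $q^2$ words supported in $\{1,2\}$. Let $Y$ consist of the words with at most $\ell-2$ nonzero symbols outside $\{1,2\}$. Then $T(Y)=C$, and
$$|Y\setminus B_{\ell-1}(\zero)|=\binom{n-2}{\ell-2}(q-1)^\ell,\qquad|B_{\ell-1}(\zero)\setminus Y|=\binom{n-2}{\ell-1}(q-1)^{\ell-1}.$$
The first number is larger, since $(n-\ell)/(\ell-1)<q-1$. Thus $|Y|>V$.

(ii) Let $e=\lceil\log_2q\rceil$ and $k=2e+3$, and choose a prime $p$ with $q/2\le p\le q$. For large $\ell$ we have $k\le p$ and $p^3\ge\ell q$. Take a Reed--Solomon code of length $k$ and dimension $3$ over $\Z_p$; its minimum distance is $k-2=2e+1$. Regard its symbols as $q$-ary symbols and append $n-k$ zeros to obtain $C$.

Let $Y$ consist of the words with exactly $f=t-k=\ell-e-3$ nonzero symbols in the last $n-k$ coordinates. Then $T(Y)=C$. For large $\ell$ we have $\ell/2\le f\le(n-k)/2$. Hence $\binom{n-k}f\ge2^{-k}\binom nf$ and
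$$W\le(2nq/\ell)^{e+2}W_f\le(q^2/8)^{e+2}W_f.$$
Consequently, $|Y|\ge(q/2)^kW_f\ge2^{e+3}W/q\ge8W>V$.

(iii) Let $r=\lceil\ln\ell\rceil$, and choose a prime $p$ with $\ell/(40r)\le p\le\ell/(20r)$. Put $n=rp^2$, and index the coordinates by $\Z_p\times\Z_p\times[1,r]$. For each polynomial $g$ over $\Z_p$ of degree at most $2$, take the codeword with the symbol $1$ in the coordinates $(x,g(x),j)$ and $0$ elsewhere. For large $\ell$, there are $p^3\ge\ell^2$ codewords. They have weight $rp$, and two supports share at most $2r$ coordinates. The code is therefore $e$-error-correcting for $e=r(p-2)-1$.

Let $Y$ consist of the words of weight $\ell$ whose support meets the support of every codeword in at least $2r+1$ coordinates. Such a word is within distance $\ell+rp-(2r+1)=t$ of every codeword, so $T(Y)=C$.

The size $X$ of the intersection of a random $\ell$-subset with a fixed support is hypergeometric, with mean $\ell/p\ge20r$. We use the Chernoff bound $\Pr(X\le(1-\delta)\mathbb EX)\le\exp(-\delta^2\mathbb EX/2)$ \cite[Theorems 2.1 and 2.10]{JLR}. With $\delta=0.9$, it gives $\Pr(X\le2r)\le\ell^{-8}$. Hence $|Y|\ge(1-p^3\ell^{-8})W_\ell\ge W_\ell/2>2W\ge V$ for large $\ell$.
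\end{proof}

\begin{theorem}\label{threshold}
There are absolute constants $a,a'>0$ such that, for all $q\ge3$ and $\ell\ge2$,
$$a\Big(\ell q+\frac{\ell^2}{\ln\ell}\Big)\le n_0(q,\ell)\le a'\Big(\ell q+\frac{\ell^2}{\ln\ell}\Big).$$
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{main}. For the lower bound, notice that $n_0(q,\ell)$ exceeds each length in Lemma~\ref{constructions}. We use (i) if $q\ge\ell$. For large $\ell$, we use (ii) if $\ell/\ln\ell\le q<\ell$ and (iii) if $q<\ell/\ln\ell$. Only finitely many pairs $(q,\ell)$ remain, and they are covered by decreasing $a$.
\end{proof}

\begin{remark}\label{binary}
The assumption $q\ge3$ cannot be dropped. Let $q=\ell=2$, $e\ge1$ and $n=4e+2$. Take three words of weight $e+1$ with disjoint supports, and a fourth word of weight $e+2$ whose support meets each of these supports once. The four words form an $e$-error-correcting code. The following words are within distance $e+2$ of all of them:
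\begin{itemize}
\item the word $\zero$ and the $e+2$ words of weight $1$ supported in the fourth support;
\item the $3e+1$ words of weight $3$ that meet each of the first three supports once and the fourth at least twice.
\end{itemize}
These are $n+2=V_2(n,1)+1$ words, and the list has $4>\ell+1$ codewords. As $e$ is arbitrary, no length condition independent of $e$ is sufficient in this case.
\end{remark}

Below the threshold the list may be longer than $\ell(q-1)+1$, but it is still bounded. The next proposition extends the binary bound $2^\ell$ of \cite{JLL21}, and like that bound it rests on a Sauer--Shelah type statement. The shattering property used here appears in \cite{GHK}, and the sharp form that we need follows from \cite{HMMS}. We include a short proof by the polynomial method, which is also the method of \cite{HMMS}.

\begin{proposition}\label{alllengths}
For all $n$ and $e$, if $N\ge V_q(n,\ell-1)+1$, then $\LL\le q^\ell$. Equality holds for $e=0$, $n=\ell$ and $N\le q^\ell$.
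\end{proposition}
\begin{proof}
Let $|Y|>V$. We claim that there is an $\ell$-set $D$ of coordinates such that, for every $\mathbf a\in\Z_q^D$, some $\by\in Y$ differs from $\mathbf a$ in all coordinates of $D$.

Suppose not, and regard the symbols as real numbers. For each $\ell$-set $D$, some polynomial $\prod_{i\in D}(X_i-a_i)$ then vanishes on $Y$. So does $\prod_{a=0}^{q-1}(X_i-a)$ for each $i$. Hence a monomial with at least $\ell$ variables, or with an exponent at least $q$, agrees on $Y$ with a polynomial of smaller degree. The remaining $V$ monomials therefore span all real functions on $Y$, which contradicts $|Y|>V$.

By the claim and (P1), no two words of $T(Y)$ agree on $D$. Thus $|T(Y)|\le q^\ell$. For $e=0$ and $n=\ell$, the code $C=\Z_q^\ell$ has $T(Y)=C$ for every $Y$.
\end{proof}

\section{Conclusion}\label{SecConc}

For $q\ge3$ and $\ell\ge2$, we have replaced the exponential length condition of \cite{JLL25} by \eqref{length}. Among conditions that do not involve $e$, the resulting order $\ell q+\ell^2/\ln\ell$ is the best possible. Two questions remain open.
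\begin{itemize}
\item The constructions of Lemma~\ref{constructions} use particular values of $e$. We have not determined the order of the required length for each individual $e$.
\item We have made no attempt to optimize $A$. A moderate value would make Theorem~\ref{main} applicable to the word lengths used in DNA-based memories.
\end{itemize}

\begin{thebibliography}{10}

\bibitem{GHK}
V.~Guruswami, J.~H{\aa}stad, and S.~Kopparty.
On the list-decodability of random linear codes.
arXiv:1001.1386, 2010.

\bibitem{HMMS}
S.~Hanneke, Q.~Meng, S.~Moran, and A.~Shaeiri.
An optimal Sauer lemma over $k$-ary alphabets.
arXiv:2604.12952, 2026.

\bibitem{JLR}
S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski.
\emph{Random Graphs}. Wiley, 2000.

\bibitem{JLL21}
V.~Junnila, T.~Laihonen, and T.~Lehtil\"a.
On Levenshtein's channel and list size in information retrieval.
\emph{IEEE Trans. Inform. Theory}, 67(6):3322--3341, 2021.

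\bibitem{JLL24}
V.~Junnila, T.~Laihonen, and T.~Lehtil\"a.
The Levenshtein's sequence reconstruction problem and the length of the list.
\emph{IEEE Trans. Inform. Theory}, 70(2):1050--1066, 2024.

\bibitem{JLL25}
V.~Junnila, T.~Laihonen, and T.~Lehtil\"a.
Levenshtein's sequence reconstruction problem and results for larger alphabet sizes.
\emph{Theoret. Comput. Sci.}, 1045:115279, 2025. arXiv:2504.13342.

\bibitem{JLLP}
V.~Junnila, T.~Laihonen, T.~Lehtil\"a, and P.~Padavu Devaraj.
The size of the intersection of $q$-ary Hamming balls.
arXiv:2606.09158, 2026.

\bibitem{Lev}
V.~I. Levenshtein.
Efficient reconstruction of sequences.
\emph{IEEE Trans. Inform. Theory}, 47(1):2--22, 2001.

\bibitem{VWV}
B.~Vu, S.~Wang, and V.~K. Vu.
List reconstruction problem with list size two.
arXiv:2605.23638, 2026.

\bibitem{YB}
E.~Yaakobi and J.~Bruck.
On the uncertainty of information retrieval in associative memories.
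\emph{IEEE Trans. Inform. Theory}, 65(4):2155--2165, 2019.

\end{thebibliography}

\end{document}
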